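# Analysis of Deep Ritz Methods for Problems with a Lavrentiev Gap: Convergence by Controlled Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-bounded networks are Lipschitz, so the Lavrentiev phenomenon can drive the Deep Ritz method with exact integration to a wrong energy. We prove that ordinary Monte Carlo sampling removes this obstruction when the network size is suitably matched to the sample size $n$. Consider $\mathrm{ReLU}^2$ networks of fixed, sufficiently large depth, width $\mathcal W\ge n^a$ for some $a>0$, and $W^{1,\infty}$ bound $\mathcal B$. Put $\delta=\mathcal W^2\log n/n$. Let the integrand be nonnegative, piecewise continuous, coercive of order $p>1$, and either convex or polyconvex with Ball's coercivity conditions. An upper bound is needed at only one value of the gradient, so the orientation constraint of nonlinear elasticity is allowed. Suppose that $\mathcal B^p\delta\ge n^a$ and that $\mathcal B\delta\to0$ no faster than an explicit rate determined by the integrand. Then, almost surely, the minimal losses converge to the Sobolev minimum, and global near-minimizers converge along subsequences, weakly in $W^{1,1}$, to true minimizers. Without convexity the limit is the Young measure relaxation, provided $\mathcal B\delta\to0$ slowly enough. Both exponents of $\mathcal B$ are sharp: for $\mathcal W,\mathcal B\ge n^a$, the minimal losses fail to converge to the minimum of some convex problem if $\mathcal B\delta\not\to0$, or if $\mathcal B^{p_1}\delta\to0$ for some $p_1>p$.

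**AMS subject classifications:** 49J45, 65N12, 68T07, 74B20

**Key words:** Deep Ritz method, Lavrentiev phenomenon, polyconvexity, $\mathrm{ReLU}^2$ networks, overfitting.

## 1. Introduction

Many nonlinear elliptic problems in physics and mechanics ask for the minimizer of an integral energy. The Deep Ritz method (DRM) [16] takes neural networks as trial functions and replaces the integrals by Monte Carlo sums. Convergence rates are known for linear equations [15, 23], and $\Gamma$-convergence is known for classes of nonlinear energies with exact integration [13]. Chen, Jiao, Lu, Song, Wang and Yang [10] treated semilinear equations whose solutions may be unbounded. They leave the weights free and bound the $W^{1,\infty}$ norm of the network by a number $\mathcal B$ that grows with the sample size. These analyses need networks to approximate the minimizer in energy. When sampling is included, they also need the sampled energy to stay close to the exact one.

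For general nonlinear problems the first requirement fails. The infimum over Lipschitz functions can be strictly larger than the Sobolev minimum. This Lavrentiev phenomenon occurs for convex integrands [25, 29] and in nonlinear elasticity [18]. Elasticity has the further difficulty that smoothing does not preserve the constraint $\det\nabla u>0$. Rezaei and Wojtowytsch [27] point out that network schemes are likely to miss singular minimizers. They prove that, for continuous integrands, the infimum over Barron functions is exactly the Lipschitz infimum. The finite element remedies modify the functional, by decoupling the gradient [6, 9], removing elements [22] or truncating the integrand [4], or else use nonconforming spaces [26].

The second requirement is also delicate. A sampled energy does not control the network between the sample points [24], and the resulting overfitting is usually regarded as a defect [28].

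In this article we show that the second difficulty can cure the first. We keep the network class and the form of the loss in [10], and we do not modify the energy density. The relevant quantities are

$$\delta=\frac{\mathcal W^2\log n}{n},\qquad \kappa=\mathcal B\delta .$$

Up to constants, $\delta$ is the volume that a network of width $\mathcal W$ can hide from $n$ samples, and $\kappa$ is the $L^1$ mass of gradient that fits into this volume. If $\kappa\to0$, nothing hidden survives in the limit. If $\kappa$ decays slowly, the network can still hide the part of its gradient that causes the gap. Our results concern global near-minimizers at fixed depth, with $\mathcal W$ and $\mathcal B$ growing at least like a power of $n$.

- For the coercive convex and polyconvex problems of Section 2, the DRM converges to the Sobolev minimum in an explicit range of parameters (Theorem 4.1). No regularity of the minimizer is assumed.
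- Without convexity, it converges to the relaxed minimum if, in addition, $\kappa$ decays slowly enough (Theorem 4.2).
- Both ends of the range are sharp in the exponent of $\mathcal B$ (Theorem 4.3). For $p=2$, the statistical bound of [10] tends to zero only if $\mathcal B^4\delta\to0$. In that regime the method gives the wrong energy for a convex problem with a gap.

To our knowledge, these are the first convergence theorems for the DRM in the presence of a Lavrentiev gap or of the orientation constraint. The closest earlier ideas are those of Ball and Knowles [6] and Li [22]. Sampling carries out implicitly a relaxation similar to the ones they impose by design.

The paper is organized as follows. Section 2 gives the assumptions and tools. Section 3 introduces the relaxed problem and the discrete loss. Section 4 states the main theorems and then proves them. Section 5 contains examples, and Section 6 discusses the limits of the results. Two longer proofs are placed in Appendix A.

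## 2. Preliminaries and notations

Constants $c,C>0$ do not depend on $n$. We write $p'=p/(p-1)$, $N_t(A)$ for the open $t$-neighborhood of $A$, and $\operatorname{avg}_A$ for the mean value over $A$. The vector of all minors of order $1,\dots,j$ of $\xi\in\mathbb R^{m\times d}$ is $\mathbf M_j(\xi)$, and $\mathbf M_0=0$.

Let $1<p<\infty$, $r=\min\{2,p\}$ and $\varepsilon\in(0,\infty]$. On $W^{1,p}(\Omega;\mathbb R^m)$ we consider

$$\mathcal L^\varepsilon(v)=\int_\Omega L(x,v,\nabla v)\,dx+\mathcal R^\varepsilon(v),\qquad \mathcal R^\varepsilon(v)=-\int_\Omega g\cdot v\,dx+\varepsilon\int_\Gamma|v-h|^r\,ds. \tag{2.1}$$

With the convention $\infty\cdot0=0$, the value $\varepsilon=\infty$ imposes $v=h$ on $\Gamma$.

**Assumption 2.1.**

- $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, and $\Gamma\subset\partial\Omega$ has positive surface measure. The set $\Omega_0\subset\Omega$ is a finite disjoint union of Lipschitz domains with $|\Omega\setminus\Omega_0|=0$.
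- $L:\Omega_0\times\mathbb R^m\times\mathbb R^{m\times d}\to[0,\infty]$ is continuous, and $L(x,s,\xi)\ge c|\xi|^p-C$.
- There is one matrix $\xi_0$ such that $L(x,s,\xi_0)\le C(1+|s|^p)$.
- $g\in L^{p'}(\Omega;\mathbb R^m)$, $h$ is bounded and measurable, and $\mathcal L^\varepsilon\not\equiv\infty$.

We set $L=\infty$ for $x\notin\Omega_0$. The next assumption is used only where it is stated.

**Assumption 2.2.** There is an integer $1\le k\le\min\{m,d,p+1\}$, with $p\ge2$ if $k\ge2$, such that $L(x,s,\xi)=G(x,s,\mathbf M_k(\xi))$. The function $G$ is continuous with values in $[0,\infty]$ and convex in its last variable. For some $q>1$,

$$L(x,s,\xi)\ge c\big(|\mathbf M_{k-1}(\xi)|^{p'}+|\mathbf M_k(\xi)|^q\big)-C .$$

For $k=1$ this only says that $L$ is convex in $\xi$. For $d=m=k=3$ these are the coercivity conditions of Ball's existence theorem [5].

**Definition 2.1.** A *modulus* of $G$ is a nondecreasing function $\Phi(R)\ge R$, defined for $R\ge2$, with the following property. If $x\in\Omega_0$, $\operatorname{dist}(x,\partial\Omega_0)>1/R$ and $G(x,s,\zeta),|s|,|\zeta|\le R$, then

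$$G\le G(x,s,\zeta)+1/R\quad\text{on the ball of radius }1/\Phi(R)\text{ around }(x,s,\zeta). \tag{2.2}$$

By compactness, every $G$ in Assumption 2.2 has a modulus.

Our networks are fully connected, with activation $\sigma(t)=\max\{t,0\}^2$ and an affine output layer. They are $C^1$ functions.

**Definition 2.2.** Following [10], $\mathcal N^2(\mathcal D,\mathcal W,\mathcal B)$ denotes the set of networks $v:\mathbb R^d\to\mathbb R^m$ of depth at most $\mathcal D$ and width at most $\mathcal W$ with $|v|,|\nabla v|\le\mathcal B$ on $\bar\Omega$.

Since $t^2=\sigma(t)+\sigma(-t)$ and $4st=(s+t)^2-(s-t)^2$, four units represent a product, or the identity, exactly.

**Lemma 2.1.** *For $z\in C^2(\mathbb R^d;\mathbb R^m)$ and $J\ge1$ there is a network $\tilde z$ of depth at most $C(d)$ and width at most $CJ$ with*

$$\|z-\tilde z\|_{W^{1,\infty}(N_1(\Omega))}\le CJ^{-1/d}\|\nabla^2z\|_\infty .$$

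*Proof.* Let $B$ be the centered tensor-product quadratic B-spline and $t=J^{-1/d}$. Each factor of $B$ is a combination of four shifts of $\sigma$. The operator $z\mapsto\sum_{j\in\mathbb Z^d}z(tj)B(\cdot/t-j)$ is local and reproduces affine maps, so Taylor's formula gives the estimate. Only $O(J)$ terms meet $N_1(\Omega)$. □

We use three published results.

**Proposition 2.1.** *Let $U$ be a bounded Lipschitz domain.*

*(a) (Lipschitz truncation [19, Proposition A.1].) For $v\in W^{1,1}(U;\mathbb R^m)$ and $\lambda>0$ there is a Lipschitz map $\tilde v$ with*

$$|\nabla\tilde v|\le C\lambda,\qquad |\{\tilde v\ne v\}|\le \frac C\lambda\int_{\{|\nabla v|>\lambda\}}|\nabla v| .$$

*(b) (Decomposition [17, Lemma 1.2].) Every bounded sequence in $W^{1,p}(U;\mathbb R^m)$ has a subsequence $u_j$ for which there are $w_j$, bounded in $W^{1,p}$, such that $|\{w_j\ne u_j\}|\to0$ and $|\nabla w_j|^p$ is equi-integrable.*

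*(c) (Div-curl lemma [11].) Let $w_j\rightharpoonup w$ in $W^{1,p}(U)$ and $\Sigma_j\rightharpoonup\Sigma$ in $L^{p'}(U;\mathbb R^d)$. Suppose that $\operatorname{div}\Sigma_j\to\operatorname{div}\Sigma$ in the dual of $W_0^{1,\infty}(U)$ and that $\nabla w_j\cdot\Sigma_j$ is equi-integrable. Then $\nabla w_j\cdot\Sigma_j\rightharpoonup\nabla w\cdot\Sigma$ in $L^1(U)$.*

## 3. Model construction

A pair $(u,\nu)$ is *admissible* if there is a sequence $w_j\rightharpoonup u$ in $W^{1,p}(\Omega;\mathbb R^m)$ whose gradients generate the Young measure $\nu=(\nu_x)$. For bounded Carathéodory functions $\varphi$ we then have

$$\int_\Omega\varphi(x,w_j,\nabla w_j)\,dx\to\int_\Omega\langle\nu_x,\varphi(x,u(x),\cdot)\rangle\,dx. \tag{3.1}$$

We can extend $w_j$ to a large ball, apply Proposition 2.1(b), cut off and mollify. Thus the $w_j$ may be taken smooth and supported in a fixed ball, with $|w_j|^p+|\nabla w_j|^p$ equi-integrable. We call such a sequence *standard*. The relaxed energy and its infimum over admissible pairs are

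$$\overline{\mathcal L}^\varepsilon(u,\nu)=\int_\Omega\langle\nu_x,L(x,u(x),\cdot)\rangle\,dx+\mathcal R^\varepsilon(u),\qquad \mathfrak m=\inf\overline{\mathcal L}^\varepsilon .$$

The next theorem is essentially classical. We include a proof for our hypotheses.

**Theorem 3.1.** *Under Assumption 2.1, $\mathfrak m$ is finite and attained. If Assumption 2.2 also holds, then $\mathfrak m=\min\mathcal L^\varepsilon$, and $u$ minimizes $\mathcal L^\varepsilon$ for every minimizing pair $(u,\nu)$. If moreover $G(x,s,\cdot)$ is strictly convex where it is finite, then $\nu_x$ is the Dirac mass at $\nabla u(x)$ for a.e. $x$.*

*Proof.* Let $(u^l,\nu^l)$ be a minimizing sequence. Coercivity, the Friedrichs inequality and $r>1$ bound $\|u^l\|_{W^{1,p}}$ and $\int\langle\nu^l_x,|\cdot|^p\rangle\,dx$. From a standard sequence of the $l$-th pair choose $w^l$ with $\|w^l\|_{W^{1,p}(\Omega)}\le C$, $\|w^l-u^l\|_{L^p(\Omega)}\le1/l$ and

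$$\int_\Omega\min\{L(x,w^l,\nabla w^l),l\}\,dx\le\int_\Omega\langle\nu^l_x,L(x,u^l,\cdot)\rangle\,dx+1/l .$$

A subsequence of $w^l$ generates an admissible pair $(u,\nu)$. Along it $u^l\rightharpoonup u$ and $\mathcal R^\varepsilon(u^l)\to\mathcal R^\varepsilon(u)$. Apply (3.1) to $\min\{L,M\}$ and let $M\to\infty$. This shows that $(u,\nu)$ is minimizing.

Now let Assumption 2.2 hold, and let $(u,\nu)$ have finite energy and standard sequence $w_j$. We prove that

$$\langle\nu_x,\mathbf M_l\rangle=\mathbf M_l(\nabla u(x))\quad\text{a.e.} \tag{3.2}$$

by induction on $l\le k$. The case $l=1$ is clear.

A minor of $\nabla w_j$ of order $l\ge2$ has the form $\nabla w_j^i\cdot\Sigma(\nabla w_j)$. Here $\Sigma(\nabla w_j)$ is divergence free, and its nonzero entries are signed minors of order $l-1\le p$. It is therefore equi-integrable. By induction it converges weakly in $L^1$ to $\Sigma(\nabla u)$.

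Put $\Psi=|\mathbf M_{k-1}|^{p'}+|\mathbf M_k|^q$, so that $\int\langle\nu_x,\Psi\rangle\,dx<\infty$. Take $\chi\in C_c(\mathbb R^{m\times d};[0,1])$ equal to $1$ near $0$, and set $\chi_j=\chi(\nabla w_j/t_j)$. If $t_j\to\infty$ slowly enough, then $|\{\chi_j\neq1\}|\to0$ and, by (3.1), $\sup_j\int\chi_j\Psi(\nabla w_j)<\infty$.

Hence $\Sigma_j=\chi_j\Sigma(\nabla w_j)$ is bounded in $L^{p'}$, and $\Sigma_j-\Sigma(\nabla w_j)\to0$ in $L^1$. In particular $\operatorname{div}\Sigma_j\to0$ in the dual of $W_0^{1,\infty}$. The products $\nabla w_j^i\cdot\Sigma_j$ are bounded in $L^q$, so they converge weakly to the $\nu_x$-mean of the minor. Proposition 2.1(c) identifies this limit with the same minor of $\nabla u$, which proves (3.2).

Jensen's inequality now gives $\overline{\mathcal L}^\varepsilon(u,\nu)\ge\mathcal L^\varepsilon(u)$. Equality holds for the pair generated by the constant sequence $u$. Under strict convexity it holds only for that pair. □

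Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent uniform samples from $\Omega$ and $\Gamma$. With $g_K=g1_{\{|g|\le K\}}$, the discrete loss is

$$\widehat{\mathcal L}_n(v)=\frac{|\Omega|}{n}\sum_{i=1}^n\big[L(X_i,v(X_i),\nabla v(X_i))-g_{K_n}(X_i)\cdot v(X_i)\big]+\varepsilon_n\frac{|\Gamma|}{n}\sum_{j=1}^n|v(Y_j)-h(Y_j)|^r .$$

Write $\mathcal N_n=\mathcal N^2(\mathcal D,\mathcal W_n,\mathcal B_n)$. We denote by $\widehat u_n\in\mathcal N_n$ any sequence with

$$\widehat{\mathcal L}_n(\widehat u_n)\le\inf_{\mathcal N_n}\widehat{\mathcal L}_n+o(1).$$

Set $\delta_n=\mathcal W_n^2\log n/n$ and $\kappa_n=\mathcal B_n\delta_n$. Unless stated otherwise, we take

$$K_n=\kappa_n^{-1/2},\qquad\varepsilon_n=\min\{\varepsilon,\kappa_n^{-1/d}\}. \tag{3.3}$$

**Assumption 3.1.** The depth $\mathcal D\ge\mathcal D_0$ is fixed, where $\mathcal D_0=\mathcal D_0(d)$ is the depth of the constructions in Section 4. For some $a>0$ and all large $n$,

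$$\mathcal W_n\ge n^a,\qquad \mathcal B_n^p\delta_n\ge n^a,\qquad\text{and}\qquad\kappa_n\to0 .$$

The usual decomposition into a best approximation error and a uniform sampling error is not available, because neither term need tend to zero. We replace it by two one-sided estimates.

## 4. Main results

### 4.1. Main theorem

For convex and polyconvex problems we have the following result.

**Theorem 4.1.** *There is $c_0=c_0(d,p)>0$ with the following property. Let Assumptions 2.1, 2.2 and 3.1 hold. Let $\Phi$ be a modulus of $G$, and put $R_n=\Phi(\kappa_n^{-6p'})$. Suppose that, for large $n$,*

$$\Phi\big(R_n^{6q'}\big)\le\mathcal W_n^{c_0},\qquad\text{and also}\qquad R_n\le(\log n)^{c_0}\ \text{ if }k\ge2. \tag{4.1}$$

*Then, almost surely:*

1. *$\widehat{\mathcal L}_n(\widehat u_n)\to\min_{W^{1,p}}\mathcal L^\varepsilon$.*
2. *Every subsequence of $\widehat u_n$ has a further subsequence that converges weakly in $W^{1,1}$ to a minimizer of $\mathcal L^\varepsilon$.*
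3. *If $G(x,s,\cdot)$ is strictly convex where it is finite, this convergence is strong in $W^{1,1}$.*

*Proof.* Lemma 4.2(b) and Theorem 4.4 below give $\limsup\widehat{\mathcal L}_n(\widehat u_n)\le\mathfrak m$. By Theorem 4.5, every subsequence has a further subsequence that converges to an admissible pair with

$$\mathfrak m\le\overline{\mathcal L}^\varepsilon(u,\nu)\le\liminf\widehat{\mathcal L}_n(\widehat u_n).$$

Thus the losses converge to $\mathfrak m$ and the pair is minimizing. Theorem 3.1 gives the first two claims. Under strict convexity $\nu_x$ is a Dirac mass, so the gradients converge in measure. They are equi-integrable, so they converge in $L^1$. □

Condition (4.1) involves only the integrand and the network parameters. Substitution gives explicit choices.

**Corollary 4.1.** *Let $\mathcal W_n\ge n^a$. Condition (4.1) holds in each of the following cases, with $c=c(d,p,q,\gamma)>0$:*

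| Integrand | Modulus $\Phi(R)$ | Sufficient condition |
|---|---|---|
| convex | $R^\gamma$ | $\kappa_n\ge\mathcal W_n^{-c}$ |
| convex or polyconvex | $R^\gamma$ | $\kappa_n\ge(\log n)^{-c}$ |
| convex or polyconvex | $\exp(R^\gamma)$ | $\kappa_n\ge(\log\log n)^{-c}$ |

*In particular, under Assumptions 2.1 and 2.2, the single choice*

$$\mathcal D=\mathcal D_0,\qquad\mathcal W_n=\lceil n^{1/4}\rceil,\qquad\mathcal B_n=\frac{\sqrt n}{\log n\,\log\log\log n} \tag{4.2}$$

*gives the conclusions of Theorem 4.1 for every problem with one of these moduli.*

Without any convexity, the method finds the relaxed minimum.

**Theorem 4.2.** *Let Assumption 2.1 hold and fix $a>0$. There is a sequence $\kappa_n^*\to0$, depending on the problem and on $a$, with the following property. If Assumption 3.1 holds and $\kappa_n\ge\kappa_n^*$, then almost surely $\widehat{\mathcal L}_n(\widehat u_n)\to\mathfrak m$. Moreover, every subsequence has a further subsequence along which $\widehat u_n\rightharpoonup u$ in $W^{1,1}$ and $\nabla\widehat u_n$ generates $\nu$, for a minimizing pair $(u,\nu)$.*

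*Proof.* Repeat the preceding proof with Lemma 4.2(a) in place of Lemma 4.2(b). □

The next theorem, proved in Section 4.4, shows that $\mathcal B_n$ must be restricted from both sides.

**Theorem 4.3.** *Let $\Omega=(-1,1)^d$, $m=1$ and $g=0$. Fix $\mathcal D\ge\mathcal D_0$, let $\mathcal W_n,\mathcal B_n\ge n^a$, and let $\varepsilon_n\to\varepsilon$ be any positive sequence. In each case below there is a problem that satisfies Assumptions 2.1 and 2.2, with $k=1$ and a polynomial modulus, and has the stated property.*

*(a) If $\kappa_n\not\to0$, then almost surely $\liminf_n\inf_{\mathcal N_n}\widehat{\mathcal L}_n=0<\min\mathcal L^\varepsilon$.*

*(b) If $\varepsilon=\infty$ and $\mathcal B_n^{p_1}\delta_n\to0$ for some $p_1>p$, then almost surely $\liminf_n\inf_{\mathcal N_n}\widehat{\mathcal L}_n>\min\mathcal L^\infty$. For the same problem, exact integration fails for every architecture:*

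$$\liminf_n\ \inf_{C^1(\bar\Omega)}\mathcal L^{\varepsilon_n}>\min\mathcal L^\infty .$$

**Corollary 4.2.** *Consider convex problems that satisfy Assumption 2.1 and have a polynomial modulus. Fix $\mathcal D\ge\mathcal D_0$, $0<t<1$ and $\beta>0$. Let $\mathcal W_n=\lceil n^{(1-t)/2}\rceil$ and $\mathcal B_n=n^{t\beta}$, so that $\mathcal B_n\sim(n/\mathcal W_n^2)^\beta$.*

- *If $1/p<\beta<1$ and $t$ is small enough in terms of $d$, $p$ and the modulus, the conclusions of Theorem 4.1 hold.*
- *If $\beta<1/p$ or $\beta\ge1$, then for every $t$ and every penalty sequence $\varepsilon_n\to\infty$ there is such a Dirichlet problem whose minimal losses do not converge to its minimum.*

*Proof.* Here $\delta_n\sim n^{-t}\log n$. For the first claim use the first row of Corollary 4.1. For the second use Theorem 4.3, with $p<p_1<1/\beta$ when $\beta<1/p$. □

### 4.2. Approximation error

The main construction is a map that is uniformly close to the identity but has zero derivative at every sample in a prescribed region. All its variation in that region occurs in slabs that contain no sample. Staircase functions are used in a related way in Alberti's theorem [2]. That width $J$ can encode about $J^2$ breakpoints is known for univariate ReLU networks [12].

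**Lemma 4.1.** *Fix $b>0$. Let $4\le J\le n$ be an integer, and let $\ell>0$ satisfy $n\ell^d/J\ge n^b$. Let $U$ be a deterministic union of at most $J$ closed cubes $Q$ of the grid $\ell\mathbb Z^d$. Let $U^+$ be the union of the concentric closed cubes $Q^+$ of side $\ell+2\ell/J$. For large $n$, with probability at least $1-n^{-2}$, there is a network $T:\mathbb R^d\to\mathbb R^d$ of depth at most $C(d)$ and width at most $C(d)J$ such that*

$$|T(x)-x|\le\frac{\sqrt d\,\ell}{J},\qquad|\nabla T(x)|\le C\frac{n\ell^d}{J\log n}\qquad(x\in\mathbb R^d), \tag{4.3}$$

*and each sample $X_i$, $i\le n$, is of one of two types:*

- *(I) $X_i\in U^+$ and $\nabla T(X_i)=0$;*
- *(II) $X_i\notin U$, $T(X_i)=X_i$ and $\nabla T(X_i)=I$.*

*Proof.* **Step 1: empty slabs.** Put $\ell'=\ell/J$ and

$$\omega=\frac{b|\Omega|\log n}{4n(2\ell)^{d-1}},\qquad\text{so that}\qquad\frac{\ell'}{\omega}=\frac{2^{d+1}}{b|\Omega|}\cdot\frac{n\ell^d}{J\log n}\ge\frac{cn^b}{\log n}.$$

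Write $Q=\prod_j[o_j^Q,o_j^Q+\ell]$. For $1\le j\le d$ and $0\le l\le J+1$ let $I_{j,l}=[o_j^Q+(l-1)\ell',\,o_j^Q+l\ell']$. This interval contains $\lfloor\ell'/\omega\rfloor$ disjoint open intervals $I'$ of length $\omega$. Each slab $\{x\in Q^+:x_j\in I'\}$ has sampling probability at most $b\log n/(4n)$. It is therefore empty with probability at least $n^{-b/2}$.

Multinomial counts are negatively associated [20]. Hence the probability that all these slabs are occupied is at most the product of the individual probabilities, which is at most $\exp(-cn^{b/2}/\log n)$. Take a union bound over the at most $dJ(J+2)$ triples $(Q,j,l)$. With probability at least $1-n^{-2}$, every $I_{j,l}$ contains an interval $(\alpha^Q_{j,l},\alpha^Q_{j,l}+\omega)$ whose slab is empty.

**Step 2: one cube.** The function

$$H(t)=2\big[\sigma(t)-2\sigma(t-\tfrac12)+\sigma(t-1)\big]$$

is $C^1$, equals $0$ for $t\le0$ and $1$ for $t\ge1$, and satisfies $0\le H'\le2$. With $H_{j,l}(x)=H((x_j-\alpha^Q_{j,l})/\omega)$, define

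$$T_j^Q=o_j^Q+\ell'\sum_{l=1}^JH_{j,l},\qquad\chi^Q=\prod_{j=1}^d(H_{j,0}-H_{j,J+1}).$$

On $Q^+$ we have $|T_j^Q-x_j|\le\ell'$ and $|\nabla T^Q|\le C\ell'/\omega$. The cutoff $\chi^Q$ takes values in $[0,1]$, equals $1$ on $Q$, vanishes outside $Q^+$, and satisfies $|\nabla\chi^Q|\le C/\omega$. By Step 1, $\chi^Q\in\{0,1\}$ and $\nabla\chi^Q=0$ at every sample. Also $\nabla T^Q=0$ at every sample in $Q^+$.

**Step 3: gluing.** Sort the cubes into classes $\mathcal Q_1,\dots,\mathcal Q_{2^d}$ by the parities of their indices. Within a class, the cubes $Q^+$ are at distance at least $\ell/2$ from each other. Set

$$\chi_\iota=\sum_{Q\in\mathcal Q_\iota}\chi^Q,\qquad S_\iota=\sum_{Q\in\mathcal Q_\iota}\chi^Q(T^Q-x),\qquad T=x+\sum_\iota S_\iota\prod_{\iota'<\iota}(1-\chi_{\iota'}).$$

The vector $T(x)-x$ is a convex combination of $0$ and vectors $T^Q(x)-x$ with $x\in Q^+$. The product rule gives $|\nabla T|\le C(1+\ell'/\omega)$. This proves (4.3).

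If all $\chi_\iota$ vanish at a sample, the sample is of type (II). Otherwise take the first $\iota$ with $\chi_\iota=1$, and the cube $Q\in\mathcal Q_\iota$ with $\chi^Q=1$. Then $T$ and $T^Q$ have the same value and gradient at the sample, which is therefore of type (I).

**Step 4: width.** Evaluating all $T^Q$ in parallel would need width of order $J^2$. We let the cubes share their units instead. For $Q\in\mathcal Q_\iota$, let $\psi^Q$ be a product cutoff built from $H$ that equals $1$ on $Q^+$ and $0$ on the other enlarged cubes of the class. All $\psi^Q$ and $\chi^Q$ are computed with width $C(d)J$ and depth $C(d)$. One affine layer then forms

$$o_j(x)=\sum_{Q\in\mathcal Q_\iota}o_j^Q\psi^Q(x),\qquad\alpha_{j,l}(x)=\sum_{Q\in\mathcal Q_\iota}\alpha^Q_{j,l}\psi^Q(x).$$

Since $\chi_\iota$ vanishes outside the enlarged cubes, the $j$-th component of $S_\iota$ is exactly

$$\chi_\iota(x)\Big[o_j(x)+\ell'\sum_{l=1}^JH\Big(\frac{x_j-\alpha_{j,l}(x)}{\omega}\Big)-x_j\Big].$$

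This needs $O(J)$ further units. A number of products depending only on $d$ completes $T$. □

From now on we write

$$\lambda_n=\kappa_n^{-1/(p-1)},\qquad M_n=\lambda_n^{2p}=\kappa_n^{-2p'},\qquad\eta_n=\mathcal W_n^{-1/(10d)}.$$

Under Assumption 3.1,

$$\frac{\lambda_n^{-p}}{\delta_n}=\frac{\mathcal B_n}{\lambda_n}=(\mathcal B_n^p\delta_n)^{1/(p-1)}\ge n^{a/(p-1)}. \tag{4.4}$$

Let $L^{[\eta]}(x,s,\xi)$ be the supremum of $L$ over the open $\eta$-ball around $(x,s,\xi)$.

**Definition 4.1.** Deterministic maps $y_n\in C^2(\mathbb R^d;\mathbb R^m)$, supported in a fixed ball, form a *recovery sequence* if the following hold for some $u\in W^{1,p}(\Omega;\mathbb R^m)$.

- (R1) $|y_n|^p+|\nabla y_n|^p$ is equi-integrable, $y_n\to u$ in $L^p(\Omega)$, and $\|y_n-u\|_{L^p(\partial\Omega)}=o(\kappa_n^{1/d})$.
- (R2) $\|y_n\|_{W^{2,\infty}}\le1/\eta_n$ and $M_n\le1/\eta_n$ for large $n$.
- (R3) $\limsup_n\int_\Omega\min\{L^{[\eta_n]}(x,y_n,\nabla y_n),M_n\}\,dx+\mathcal R^\varepsilon(u)\le\mathfrak m$.

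The exact energy of $y_n$ is allowed to be infinite.

**Lemma 4.2.** *Let Assumptions 2.1 and 3.1 hold. A recovery sequence exists in each of the following cases.*

*(a) $\kappa_n\ge\kappa_n^*$, for a suitable sequence $\kappa_n^*\to0$ that depends only on the problem and on $a$.*

*(b) Assumption 2.2 and condition (4.1) hold.*

We prove this lemma in Appendix A.

**Theorem 4.4.** *Let Assumptions 2.1 and 3.1 hold, and suppose that a recovery sequence exists. Then $\limsup_n\inf_{\mathcal N_n}\widehat{\mathcal L}_n\le\mathfrak m$ almost surely.*

*Proof.* We take $n$ large and mostly omit it from the notation. Let $J=\lfloor c_1\mathcal W\rfloor$, with a small fixed $c_1\in(0,1]$.

**Step 1: a network with gradient $O(\lambda)$.** We use the truncation of Acerbi and Fusco [1]. Let $\phi=|y|+|\nabla y|$, and let $\phi^*$ be its centered Hardy–Littlewood maximal function. We have $|y|\le\phi^*$ and

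$$|y(x)-y(x')|\le C|x-x'|\big(\phi^*(x)+\phi^*(x')\big).$$

So the restriction of $y$ to $\{\phi^*\le2\lambda\}$ has an extension $\bar y$ with $\|\bar y\|_{W^{1,\infty}(\mathbb R^d)}\le C\lambda$.

Put $Z_1=\{\phi^*>\lambda\}$. By (R2), $\phi^*$ is $C/\eta$-Lipschitz. Since $\lambda\to\infty$, it follows that $\bar y=y$ on $N_\eta(\mathbb R^d\setminus Z_1)$. The weak maximal inequality and (R1) give

$$|N_\eta(Z_1)|\le|\{\phi^*>\lambda/2\}|\le C\lambda^{-p}\int_{\{\phi>\lambda/4\}}\phi^p=o(\lambda^{-p}). \tag{4.5}$$

Hence $w=\bar y-y$ tends to zero in $W^{1,p}(\mathbb R^d)$. It vanishes outside $Z_1$, so

$$\|w\|_{L^p}\le C|Z_1|^{1/d}\|\nabla w\|_{L^p}=o(\lambda^{-p/d}).$$

The trace inequality $\|w\|_{L^p(\partial\Omega)}\le C\|w\|_{L^p}^{1/p'}\|w\|_{W^{1,p}}^{1/p}$ and (R1) now yield

$$\bar y\to u\ \text{ in }L^p(\Omega),\qquad\|\bar y-u\|_{L^p(\partial\Omega)}=o(\kappa^{1/d}). \tag{4.6}$$

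Mollify $\bar y$ at scale $\eta^3$. The result has second derivatives bounded by $C\lambda\eta^{-3}\le C\eta^{-4}$. Since $J^{-1/d}\le C\eta^{10}$, Lemma 2.1 gives a network $z$ of width at most $CJ$ with

$$|z|+|\nabla z|\le C\lambda,\qquad |z-\bar y|\le C\eta^2\qquad\text{on }N_1(\Omega),$$

$$|z-y|+|\nabla z-\nabla y|\le C\eta^2\qquad\text{on }\Omega\setminus Z_1. \tag{4.7}$$

**Step 2: the set to be hidden.** Let

$$Z_2=\{x\in\Omega\setminus Z_1:L(x,z(x),\nabla z(x))>M\},\qquad Z=(Z_1\cap\Omega)\cup Z_2 .$$

By (4.7) and (R2), $L^{[\eta]}(\cdot,y,\nabla y)>M$ on $N_{\eta^3}(Z_2)$. By (R3), the part of this neighborhood inside $\Omega$ has measure at most $C/M$. The part outside has measure at most $C\eta^3\le C/M$. Together with (4.5), this shows that

$$\theta=\max\big\{\lambda^p|N_{\eta^3}(Z)|,\ 1/\log n\big\}\to0 .$$

Set $\ell=(\theta\lambda^{-p}/J)^{1/d}\le C\eta^{10}$, and let $U$ be the union of the grid cubes that meet $Z$. Then $U^+\subset N_{\eta^3}(Z)$, so there are at most $J$ such cubes. By (4.4),

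$$\frac{n\ell^d}{J\log n}=\theta\,\frac{\mathcal W^2}{J^2}\,\frac{\mathcal B}{\lambda}\ge\frac{n^{a/(p-1)}}{\log n}.$$

Lemma 4.1 and the Borel–Cantelli lemma apply. Almost surely, for all large $n$, they provide a map $T$ with $|\nabla T|\le C\theta\mathcal B/\lambda$.

**Step 3: the competitor.** Define

$$v(x)=z(T(x))+\xi_0(x-T(x)),\qquad\text{so that}\qquad\nabla v=\xi_0+\big(\nabla z(T)-\xi_0\big)\nabla T .$$

On $\bar\Omega$ we have $|v-\bar y|\le C\eta^2$, $|v|\le C\lambda\le\mathcal B$ and $|\nabla v|\le|\xi_0|+C\theta\mathcal B\le\mathcal B$. The depth of $v$ is bounded by a number $\mathcal D_0(d)$. Its width is at most $CJ\le\mathcal W$ if $c_1$ is small. Thus $v\in\mathcal N_n$.

At samples of type (I) we have $\nabla v=\xi_0$. Samples of type (II) lie outside $Z$, and there $(v,\nabla v)=(z,\nabla z)$. Therefore $L(X_i,v(X_i),\nabla v(X_i))\le f_n(X_i)$ for all $i\le n$, where

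$$f_n=1_{\Omega\setminus Z}\,L(\cdot,z,\nabla z)+C\lambda^p1_{U^+}.$$

By (4.7) and the definition of $Z_2$,

$$\int_\Omega f_n\le\int_\Omega\min\{L^{[\eta]}(x,y,\nabla y),M\}\,dx+C\theta .$$

Since $K_n,\varepsilon_n\le\lambda^{p-1}$, replacing $v$ by $\bar y$ in the source and boundary sums changes them by at most $CM\eta^2\to0$. The functions $f_n$, $g_{K_n}\cdot\bar y$ and $\varepsilon_n|\bar y-h|^r$ are deterministic. They are bounded by $CM\le Cn^{1/20}$, because $\mathcal W\le\sqrt n$. By Hoeffding's inequality and Borel–Cantelli, their Monte Carlo errors tend to zero almost surely.

Finally, (3.3) and (4.6) give

$$-\int_\Omega g_{K_n}\cdot\bar y+\varepsilon_n\int_\Gamma|\bar y-h|^r\to\mathcal R^\varepsilon(u).$$

For $\varepsilon=\infty$ we use here that $u=h$ on $\Gamma$, which follows from (R3). Adding the terms and applying (R3) completes the proof. □

### 4.3. Statistical error

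We now show that no network can hide more than a constant multiple of the volume $\delta_n$. Let $P$ and $P_n$ be the uniform and empirical probability measures on $\Omega$. Let $P^\Gamma$ and $P_n^\Gamma$ be those on $\Gamma$.

**Lemma 4.3.** *Fix $\mathcal D$ and $j_0$. For each $n$, let $\psi_1,\dots,\psi_{j_0}$ be polynomials in $(s,\xi)$ of degree at most $j_0$, whose coefficients are deterministic measurable functions of $x$. Almost surely, for all large $n$,*

$$|P(A)-P_n(A)|\le\theta\min\{P(A),P_n(A)\}+C\delta_n/\theta$$

*holds for all $\theta\in(0,1]$ and all sets*

$$A=\{x:\psi_j(x,v(x),\nabla v(x))\in I_j\text{ for every }j\},$$

*where $v\in\mathcal N_n$ and the $I_j$ are intervals. The same is true on $\Gamma$.*

This lemma is also proved in Appendix A. It has two consequences for a bounded $f\ge0$ whose superlevel sets are of the above form. First, integration over the levels gives

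$$|Pf-P_nf|\le\theta\min\{Pf,P_nf\}+C\delta_n\|f\|_\infty/\theta. \tag{4.8}$$

Second, let $E\subset\Omega$ be a set of probability $\min\{1,C\delta_n\}$ on which $f$ takes its largest values. For every $t\ge0$,

$$P(f1_{\Omega\setminus E}>t)=\big(P(f>t)-P(E)\big)_+\le2P_n(f>t).$$

Hence

$$|E|\le C\delta_n,\qquad\int_{\Omega\setminus E}f\le2|\Omega|\,P_nf. \tag{4.9}$$

**Theorem 4.5.** *Let Assumption 2.1 hold. Fix $\mathcal D$, let $\mathcal B_n\ge1$ and $\kappa_n\to0$, and use (3.3). Almost surely the following holds. Whenever $v_n\in\mathcal N_n$ have losses bounded above along a subsequence, there are a further subsequence and an admissible pair $(u,\nu)$ such that $v_n\rightharpoonup u$ in $W^{1,1}$, $\nabla v_n$ generates $\nu$, and*

$$\overline{\mathcal L}^\varepsilon(u,\nu)\le\liminf\widehat{\mathcal L}_n(v_n).$$

*Proof.* We apply Lemma 4.3 to the coordinates of $(x,s,\xi)$, to $|\xi|^2$ and $g_{K_n}(x)\cdot s$, and on $\Gamma$ to $|s-h(x)|^2$.

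**Step 1: coercivity.** Put

$$\mathcal E_n=1+P_nL(\cdot,v_n,\nabla v_n)+\varepsilon_nP_n^\Gamma|v_n-h|^r .$$

By (4.9) with $f=|\nabla v_n|^p$, there are sets $E_n$ with

$$\int_{\Omega\setminus E_n}|\nabla v_n|^p\le C\mathcal E_n,\qquad\int_{E_n}|\nabla v_n|\le C\mathcal B_n\delta_n=C\kappa_n. \tag{4.10}$$

By (4.8) on $\Gamma$, $\|v_n\|_{L^1(\Gamma)}\le C\mathcal E_n^{1/r}$. The Friedrichs inequality in $W^{1,1}$ gives the same bound for $|\operatorname{avg}_\Omega v_n|$. On a bounded Lipschitz domain,

$$|v_n(x)-\operatorname{avg}_\Omega v_n|\le C\int_\Omega|x-x'|^{1-d}|\nabla v_n(x')|\,dx',$$

and this integral operator is bounded on both $L^1$ and $L^p$. Splitting the gradient as in (4.10), we obtain

$$|v_n|+|\nabla v_n|\le\phi_n+\phi_n',\qquad\|\phi_n\|_{L^p}\le C\mathcal E_n^{1/r},\qquad\|\phi_n'\|_{L^1}\le C\kappa_n. \tag{4.11}$$

Apply (4.8) to the positive and negative parts of $g_{K_n}\cdot v_n$. With (4.11) this gives

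$$P_n|g_{K_n}\cdot v_n|\le C\mathcal E_n^{1/r}+CK_n\kappa_n .$$

Since $K_n\kappa_n\to0$, we get $\widehat{\mathcal L}_n(v_n)\ge c\mathcal E_n-C\mathcal E_n^{1/r}$. As $r>1$, the sequence $\mathcal E_n$ is bounded. In particular $v_n$ and $\nabla v_n$ are equi-integrable.

**Step 2: the limit pair.** This truncation argument is in the spirit of [21]. Apply Proposition 2.1(a) to $v_n$ with $\lambda=\lambda_n$. Since $\kappa_n=\lambda_n^{1-p}$, (4.10) gives $|\{\tilde v_n\ne v_n\}|\le C\lambda_n^{-p}$. Consequently

$$\int_\Omega|\nabla\tilde v_n|^p\le C+\int_{\Omega\setminus E_n}|\nabla v_n|^p+C\lambda_n^{p-1}\int_{E_n}|\nabla v_n|\le C .$$

Thus $\tilde v_n$ is bounded in $W^{1,p}$. By equi-integrability, $v_n-\tilde v_n\to0$ in $W^{1,1}$. A subsequence of $\tilde v_n$ generates an admissible pair $(u,\nu)$. Along it, $v_n\rightharpoonup u$ in $W^{1,1}$, $v_n\to u$ in $L^1(\Omega)$ and $L^1(\partial\Omega)$, and (3.1) holds for $v_n$.

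**Step 3: the lower bound.** Let $\varphi\in C_c(\Omega_0\times\mathbb R^m\times\mathbb R^{m\times d})$ satisfy $0\le\varphi\le L$. It is a uniform limit of finite combinations of indicators of boxes. Since $\delta_n\to0$, Lemma 4.3 gives $(P_n-P)\varphi(\cdot,v_n,\nabla v_n)\to0$. Using (3.1) and letting $\varphi\uparrow L$, we find

$$\liminf|\Omega|\,P_nL(\cdot,v_n,\nabla v_n)\ge\int_\Omega\langle\nu_x,L(x,u(x),\cdot)\rangle\,dx .$$

The functions $g_{K_n}\cdot v_n$ converge in measure to $g\cdot u$. They are dominated by the equi-integrable sequence $|g|\phi_n+K_n\phi_n'$, so they converge in $L^1$. By (4.8), their sampling error is at most $C\theta+CK_n\kappa_n/\theta$ for every $\theta\in(0,1]$. It therefore tends to zero.

Finally, for each $t<\infty$, (4.8) gives

$$P_n^\Gamma\min\{|v_n-h|^r,t\}\to P^\Gamma\min\{|u-h|^r,t\}.$$

Letting $t\to\infty$ shows that the lower limit of the boundary term is at least $\varepsilon\int_\Gamma|u-h|^r$, also when $\varepsilon=\infty$. Adding the three terms proves the theorem. □

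### 4.4. Sharpness

*Proof of Theorem 4.3.* (a) We may assume $a<1$. Restrict to a subsequence with $\kappa_n\ge\kappa_0>0$. Let

$$J=\big\lfloor\min\{c_1\mathcal W_n,n^{(1-a)/2}\}\big\rfloor,\qquad\ell=4J^{-1/d},$$

with $c_1$ small. At most $J$ grid cubes meet $\bar\Omega$, and $n\ell^d/J\ge n^a$. Almost surely, for large $n$, Lemma 4.1 gives maps $T$ that tend uniformly to the identity, have zero gradient at all samples, and satisfy

$$|\nabla T|\le C\max\{1/\delta_n,n^a\}\le C(1+1/\kappa_0)\mathcal B_n .$$

Let $f$ be a small nonzero multiple of a scaled B-spline with compact support in $\Omega$. Take $L=|\xi|^p+|s-f(x)|^p$, $\Gamma=\partial\Omega$ and $h=0$. For large $n$, the network $f\circ T$ belongs to $\mathcal N_n$ and vanishes on $\Gamma$. Its loss tends to zero. The true minimum is attained and positive, since $\nabla u=0$ and $u=f$ are incompatible.

(b) We adapt Manià's example [25]. Put $\alpha=1-1/p_1$ and $u_0(x)=|x_1|^\alpha\operatorname{sign}x_1$. Choose an even integer $N\ge3p_1$, and for $\mu>0$ let

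$$L=(s-u_0(x))^2|\xi|^N+\mu|\xi|^p,\qquad\Gamma=\partial\Omega\cap\{|x_1|=1\},\qquad h=u_0. \tag{4.12}$$

Since $p<p_1$, we have $u_0\in W^{1,p}$ and $\min\mathcal L^\infty\le C\mu$. It suffices to bound the losses from below by a positive constant independent of $\mu$.

Let $v\in\mathcal N_n$ have loss at most $1$, and put $f=(v-u_0)^2|\nabla v|^N$. By (4.9) there is a set $E$ with $|E|\le C\delta_n$ and $\int_{\Omega\setminus E}f\le2\widehat{\mathcal L}_n(v)$. Lemma 4.3 also gives

$$P^\Gamma(|v-h|\ge1/2)\le C/\varepsilon_n+C\delta_n\to0 .$$

So at least half of the segments parallel to the $x_1$-axis meet $E$ in length at most $C\delta_n$ and have $|v-h|<1/2$ at both ends.

On such a segment, regard $v$ as a function of $t=x_1$. By symmetry we may assume $v(0)\le0$. Then $v(t)\le\mathcal B_nt$ for $t>0$, while $v(1)>1/2$. There is therefore a first $t_*\in(0,1)$ with $v(t_*)=t_*^\alpha/2$, and it satisfies $t_*\ge(2\mathcal B_n)^{-p_1}$. On $I=(t_*/2,t_*)$ we have

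$$|v-u_0|\ge\tfrac14t_*^\alpha,\qquad\int_I|v'|\ge\tfrac12(1-2^{-\alpha})t_*^\alpha .$$

The hidden part of this variation is negligible:

$$\int_{I\cap E}|v'|\le C\mathcal B_n\delta_n=o(\mathcal B_n^{1-p_1})=o(t_*^\alpha).$$

By Hölder's inequality,

$$\int_{I\setminus E}f\ge c\,t_*^{2\alpha}\,t_*^{\alpha N}\,t_*^{1-N}=c\,t_*^{2\alpha+1-N/p_1}\ge c .$$

Integration over the segments gives $\widehat{\mathcal L}_n(v)\ge c$. The same argument with $E=\emptyset$ gives $\mathcal L^{\varepsilon_n}(v)\ge c$ for every $v\in C^1(\bar\Omega)$ and large $n$. Now take $\mu$ small. □

## 5. Examples

### 5.1. Semilinear equations

Consider the Robin problem of [10] for $-\Delta u+f(u)=\tilde g$, with $f$ nondecreasing and Lipschitz and $\tilde g\in L^2$. Let $F'=f$. Up to a constant, its energy is (2.1) with $p=r=2$, $\Gamma=\partial\Omega$ and

$$L=|\xi|^2+2\big(F(s)-F(0)-f(0)s\big),\qquad g=2(\tilde g-f(0)).$$

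Here nothing needs to be hidden. Networks are dense in energy by Lemma 2.1, and the law of large numbers applies to each fixed network. Theorems 3.1 and 4.5 then give $\widehat u_n\to u$ in $W^{1,1}$ almost surely, for fixed $\mathcal D\ge\mathcal D_0$, whenever

$$\mathcal W_n,\mathcal B_n\to\infty,\qquad\mathcal B_n\mathcal W_n^2\log n=o(n).$$

For $\mathcal W_n,\mathcal B_n\ge n^a$, the last condition is also necessary for the minimal losses to converge for all such equations. Indeed, for $p=2$ the example in Theorem 4.3(a) is the linear equation with $f(u)=u$.

### 5.2. Convex problems with a gap

The following integrands are convex and have polynomial moduli:

- double phase integrands $|\xi|^p+w(x)|\xi|^{\bar p}$, with $w\ge0$ piecewise Hölder and any $\bar p>p$;
- variable exponent integrands $|\xi|^{p(x)}$, with $p(\cdot)$ piecewise Hölder and $\inf p(\cdot)>1$;
- the integrand (4.12).

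The first two families contain Zhikov's examples of a gap [29]. Theorem 4.1 applies to all three, with no restriction on the distance between the growth exponents.

For (4.12) with small $\mu$ and the choice (4.2), the sampled energy of $\widehat u_n$ converges to the true minimum. By Theorem 4.3(b), its exact energy stays a fixed distance above that minimum. So the sampling error does not vanish, and the correct minimum could not be reached if it did.

### 5.3. Nonlinear elasticity

Let $d=m=3$ and $a_1,\dots,a_4>0$. Consider the compressible Mooney–Rivlin energy

$$L(\xi)=a_1|\xi|^2+a_2|\operatorname{cof}\xi|^2+a_3(\det\xi)^2-a_4\log\det\xi+a_5\qquad(\det\xi>0),$$

with $L=\infty$ for $\det\xi\le0$. Choose $a_5$ so that the last three terms have a nonnegative sum. The hypotheses on $L$ hold with $p=q=2$, $k=3$ and $\xi_0=I$. The function $G$ is strictly convex where it is finite. On $\{G\le R\}$ the determinant variable is at least $e^{-CR}$, so $\exp(R^\gamma)$ is a modulus for some $\gamma$.

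Take any domain and data as in Assumption 2.1. With the choice (4.2), the DRM converges almost surely, along subsequences and strongly in $W^{1,1}$, to global minimizers with $\det\nabla u>0$ a.e. One does not need to know whether these minimizers can be approximated in energy by smooth orientation-preserving maps.

## 6. Discussion

At fixed depth, a $\mathrm{ReLU}^2$ network can hide a set of volume of order $\mathcal W^2\log n/n$ from the sample. Lemma 4.1 constructs such sets and Lemma 4.3 bounds them, with the same logarithm. The gradient bound $\mathcal B$ decides whether this freedom is too small to cross a Lavrentiev gap, sufficient to cross it, or large enough to destroy consistency.

The mechanism needs a fixed sample. Drawing fresh points at every training step, a strategy used in the experiments of [10], makes the exact energy the objective. Theorem 4.3(b) shows that this objective can have the wrong infimum.

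The results have several limits. They concern global near-minimizers, and we do not show that gradient descent finds them. The dimension is fixed, and no error rate is claimed. The sequence $\kappa_n^*$ in Theorem 4.2 is not explicit. We leave open the endpoint $\beta=1/p$ in Corollary 4.2, and whether the logarithmic restriction in (4.1) is necessary for polyconvex energies.

## Appendix A

*Proof of Lemma 4.2.* (a) Let $(u,\nu)$ be a minimizing pair, let $w_j$ be a standard sequence for it, and put $\mathcal E=\mathfrak m-\mathcal R^\varepsilon(u)$. By (3.1) and compactness of the trace, we may pass to a subsequence such that

$$\int_\Omega\min\{L(x,w_j,\nabla w_j),j^{2p'}\}\,dx\le\mathcal E+1/j,\qquad\|w_j-u\|_{L^p(\partial\Omega)}\le j^{-2}.$$

For $x\in\Omega_0$ we have $L^{[\eta]}\downarrow L$ as $\eta\downarrow0$. We can therefore choose increasing integers $n_j$ so large that $\eta=n_j^{-a/(10d)}$ satisfies

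$$\|w_j\|_{W^{2,\infty}}+j^{2p'}\le1/\eta,\qquad\int_\Omega\min\{L^{[\eta]}(x,w_j,\nabla w_j),j^{2p'}\}\,dx\le\mathcal E+2/j .$$

For $n_j\le n<n_{j+1}$ set $\kappa_n^*=1/j$ and $y_n=w_j$. If $\kappa_n\ge\kappa_n^*$, then $M_n\le j^{2p'}$ and $\eta_n\le n_j^{-a/(10d)}$. Conditions (R1)–(R3) follow.

(b) Let $u$ minimize $\mathcal L^\varepsilon$, and extend it to a compactly supported map in $W^{1,p}(\mathbb R^d;\mathbb R^m)$. Let $\rho\ge0$ be a smooth radial mollifier supported in the unit ball, and put $u_\tau=\rho_\tau*u$. We will take $y_n=u_\tau$ with

$$\tau\in[\eta^{2b},\eta^b],\qquad b=\frac1{2d+4}.$$

Write $\Lambda=M^2$, $R=R_n=\Phi(M^3)$ and $S=R^{3q'}$. If $c_0<b/(20d)$, then (4.1) gives

$$M\le\Lambda\le R^{2/3},\qquad R^3\le S\le\Phi(S^2)=o(\tau^{-1/2}),\qquad\eta\le\tau. \tag{A.1}$$

We have $u_\tau\to u$ in $W^{1,p}$ and $\|u_\tau\|_{W^{2,\infty}}\le C\tau^{-d-1}\le1/\eta$. The trace inequality gives

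$$\|u_\tau-u\|_{L^p(\partial\Omega)}\le C\tau^{1/p'}\le CM^{-1/p'}=C\kappa^2 .$$

Thus (R1) and (R2) hold. It remains to prove (R3).

**Step 1: choice of the scale.** For $k=1$, any $\tau$ in the above interval will do. For $k\ge2$ we use the $L^2$ case of Dorronsoro's square function estimate [14]. Put

$$w_x(x')=u(x')-u_\tau(x)-\nabla u_\tau(x)(x'-x),\qquad\beta_\tau(x)^2=\tau^{-2}\operatorname{avg}_{B(x,\tau)}|w_x|^2 .$$

For $|t|\le1$, the map $x\mapsto w_x(x+\tau t)$ is obtained from $u$ by the Fourier multiplier

$$e^{i\tau\omega\cdot t}-\hat\rho(\tau\omega)(1+i\tau\omega\cdot t),$$

which is bounded by $C\min\{|\tau\omega|^2,1\}$. Since $p\ge2$, Plancherel's theorem gives

$$\int_0^\infty\|\beta_\tau\|_{L^2}^2\,\frac{d\tau}{\tau}\le C\|\nabla u\|_{L^2}^2<\infty .$$

The interval $[\eta^{2b},\eta^b]$ has logarithmic length at least $c\log n$. It therefore contains a $\tau$ with $\|\beta_\tau\|_{L^2}^2\le C/\log n$, and we fix this $\tau$.

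Let $e=1+|u|^p+L(\cdot,u,\nabla u)\in L^1(\Omega)$. By coercivity,

$$|\nabla u|^p+|\mathbf M_{k-1}(\nabla u)|^{p'}+|\mathbf M_k(\nabla u)|^q\le Ce .$$

Call $x\in\Omega_0$ *good* if

$$\operatorname{dist}(x,\partial\Omega_0)\ge2/\Lambda,\qquad\operatorname{avg}_{B(x,\tau)}e\le\Lambda,\qquad\text{and, when }k\ge2,\quad\beta_\tau(x)^2\le\Lambda/\log n .$$

The remaining points have measure at most $C/\Lambda$. They contribute at most $CM/\Lambda\to0$ to (R3).

Fix a good $x$. Let $\pi$ be the probability measure with density $\rho_\tau(x-\cdot)$, and write

$$s=u_\tau(x),\qquad A=\nabla u_\tau(x),\qquad\zeta=\mathbf M_k(\nabla u).$$

Then $|s|+|A|\le C\Lambda^{1/p}$. Since $k-1\le p$, also $(1+|A|)^{k-1}\le C\Lambda$. All estimates below are uniform over good points.

**Step 2: mollification almost commutes with the minors.** We claim that

$$\Big|\int\zeta\,d\pi-\mathbf M_k(A)\Big|=o(1/R). \tag{A.2}$$

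For $k=1$ the left side is zero, so let $k\ge2$. In a given minor, replace the rows of $\nabla u$ by those of $A$ one at a time. The difference between the two minors becomes a sum of terms $\nabla w_x^i\cdot\Sigma$. Each $\Sigma$ is a cofactor vector of order at most $k-1\le p$ of the gradient of a $W^{1,p}$ map. It is therefore divergence free, and

$$|\Sigma|\le C\Lambda\big(1+|\mathbf M_{k-1}(\nabla u)|\big)\in L^{p'}(B(x,\tau)).$$

Integration by parts and Hölder's inequality give

$$\Big|\int\nabla w_x^i\cdot\Sigma\,d\pi\Big|\le C\Lambda^2\,\tau^{-1}\big(\operatorname{avg}_{B(x,\tau)}|w_x|^p\big)^{1/p}.$$

Since $\int w_x\,d\pi=0$, the Sobolev–Poincaré inequality gives $\tau^{-1}(\operatorname{avg}_{B(x,\tau)}|w_x|^{\tilde p})^{1/\tilde p}\le C\Lambda$ for some $\tilde p=\tilde p(d,p)>p$. Interpolate between $L^2$ and $L^{\tilde p}$. For some $\vartheta=\vartheta(d,p)\in(0,1]$, the last display is then at most

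$$C\Lambda^{3-\vartheta}\beta_\tau(x)^\vartheta\le C\Lambda^3(\log n)^{-\vartheta/2}\le CR^2(\log n)^{-\vartheta/2}.$$

If also $c_0<\vartheta/6$, then (4.1) implies (A.2).

**Step 3: Jensen's inequality with frozen coefficients.** Let

$$D=\{x'\in B(x,\tau):e(x')\le S,\ |u(x')-s|\le\sqrt\tau\}.$$

The Markov and Poincaré inequalities, together with (A.1), give

$$1-\pi(D)\le C\Lambda/S+C\Lambda\sqrt\tau\le C\Lambda/S .$$

For $x'\in D$, apply (2.2) at level $S^2$ to the point $(x',u(x'),\zeta(x'))$. By (A.1) we obtain

$$G(x,s,\zeta(x'))\le L(x',u(x'),\nabla u(x'))+S^{-2}.$$

Put $\bar\zeta=\pi(D)^{-1}\int_D\zeta\,d\pi$. Jensen's inequality yields

$$G(x,s,\bar\zeta)\le\int L(\cdot,u,\nabla u)\,d\pi+C\Lambda^2/S\le C\Lambda. \tag{A.3}$$

Hölder's inequality yields

$$\Big|\bar\zeta-\int\zeta\,d\pi\Big|\le C\Lambda(\Lambda/S)^{1/q'}\le CR^{-5/3}=o(1/R). \tag{A.4}$$

Now let $(x'',s'',\xi'')$ lie within distance $\eta$ of $(x,s,A)$. Then $|\mathbf M_k(\xi'')-\mathbf M_k(A)|\le C\Lambda\eta=o(1/R)$. By (A.2) and (A.4), the point $(x'',s'',\mathbf M_k(\xi''))$ lies within $1/R=1/\Phi(M^3)$ of $(x,s,\bar\zeta)$. At the latter point, $G$, $|s|$ and $|\bar\zeta|$ are at most $C\Lambda\le M^3$. So (2.2) at level $M^3$ and (A.3) give

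$$L^{[\eta]}(x,u_\tau(x),\nabla u_\tau(x))\le\int L(\cdot,u,\nabla u)\,d\pi+o(1).$$

By Fubini's theorem, the integral of the right side over the good points is at most $\int_\Omega L(x,u,\nabla u)\,dx+o(1)$. This proves (R3). □

*Proof of Lemma 4.3.* We may assume $\mathcal W_n\le\sqrt n$, since otherwise the claim is trivial. We count sign patterns layer by layer, as in [7, 10]. The weights, biases and interval endpoints form $N\le C\mathcal W_n^2$ real parameters. By [3, Theorem 8.3], $l$ polynomials of bounded degree in $N$ variables have at most $(Cl)^N$ sign patterns.

Fix $2n$ points. Once the activation patterns of the earlier layers at these points are fixed, the inputs of the next layer are at most $2n\mathcal W_n$ polynomials in the parameters, of degree at most $C(\mathcal D)$. Once all activation patterns are fixed, the values of $v$ and $\nabla v$ at the points are also polynomials of bounded degree, because $\sigma'(t)=2t1_{\{t>0\}}$. Hence the sets $A$ cut out at most

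$$\Pi_n=(Cn\mathcal W_n)^{CN}\le\exp(C\mathcal W_n^2\log n)$$

subsets of any $2n$ points.

The relative deviation inequalities of Vapnik and Chervonenkis [8, Theorem 5.1] state that, outside an event of probability at most $8\Pi_ne^{-nt^2/4}$, all these sets satisfy

$$|P(A)-P_n(A)|\le t\sqrt{\max\{P(A),P_n(A)\}} .$$

Take $t^2=C\delta_n$, with $C$ so large that these probabilities are summable. Write $\Delta=|P(A)-P_n(A)|$ and $\mu=\min\{P(A),P_n(A)\}$. Then

$$\Delta\le t\sqrt{\mu+\Delta}\le t\sqrt\mu+\tfrac12\Delta+\tfrac12t^2,$$

so $\Delta\le2t\sqrt\mu+t^2\le\theta\mu+2t^2/\theta$. The Borel–Cantelli lemma finishes the proof on $\Omega$. The argument does not depend on the sampling distribution, so it also applies on $\Gamma$. □
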